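\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Hypothesis}[theorem]{Hypothesis}
\newtheorem{Definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Stochastic parabolic systems with unequal diffusivities:
sliding modes and diffusion-induced nonuniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

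\begin{document}
\maketitle

\begin{abstract}
We study stochastic reaction-diffusion systems on a torus, with an arbitrary
parabolic diffusion matrix, in which a pointwise relay attracts the state to a
hyperplane. The noise is tangent to the hyperplane, and the coefficients are
linear up to bounded regular terms. Under a Popov condition on the diffusion
matrix, every solution lies on the hyperplane throughout a prescribed interval
$[t_0,T]$, $t_0>0$, except on an event whose probability decays faster than any
power of the gain. For two components this gives a sharp threshold: sliding
holds if an explicit effective diffusivity $\kappa$ is positive and fails if it
is negative. When $\kappa<0$, diffusion also destroys the uniqueness of Filippov
solutions of the noiseless relay system. This happens from the zero state under
an arbitrarily small matched disturbance and, in dimension at least two, from a
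smooth datum with no disturbance. With four or more components, parabolicity of
the reduced equation does not imply sliding, but it does so once a diffusive
output feedback is added.
\end{abstract}

\section{Introduction}
The subject of this paper is the stochastic system with variable structure
\begin{equation}\label{main}
\begin{array}{l}
\displaystyle dX-D\Delta X\,dt+f(X)\,dt+\alpha\,b\,\Sgn(c\cdot X)\,dt
\ni b\,h\,dt+\sum_{j\ge1}\sigma_j(\xi,X)\,d\beta_j,\\
X(0)=x,
\end{array}
\end{equation}
on the torus $\T^d=(\R/2\pi\mathbb Z)^d$, $d\ge1$. The unknown $X$ takes values
in $\R^n$, $n\ge2$, and the $\beta_j$ are independent Brownian motions. The real
matrix $D$ is \emph{parabolic}, by which we mean that its eigenvalues have
positive real part. The graph $\Sgn$ is the sign function with
$\Sgn(0)=[-1,1]$, the number $\alpha>0$ is the gain, and $h$ is a bounded
adapted scalar field. It is called a matched disturbance because it acts in the
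same direction as the relay. The vectors $b,c\in\R^n$ satisfy
\[
c\cdot b=1,
\]
so the relay points towards the hyperplane $\Sigma=\{r:c\cdot r=0\}$ from both
sides. A solution is in sliding mode when $X(t)$ takes all its values in
$\Sigma$.

For ordinary differential equations this attraction condition settles the local
theory. Solutions are unique forward in time, a large gain brings them to
$\Sigma$ in finite time, and the motion on $\Sigma$ does not feel $h$ (see
\cite{Fi}, \cite{Ut}, \cite{Dr}). Barbu, Bonaccorsi and Tubaro \cite{BBT} took up
sliding modes for the stochastic heat equation and for two equations with the
same diffusivity. In that case, $D=I$, the output $y=c\cdot X$ solves a scalar
heat equation which sees the other components only through terms of order zero.

For general $D$ the equation for $y$ contains $c\cdot D\Delta X$. This term
includes a singular integral of the relay itself, so it grows with the gain, and
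there is no maximum principle. We ask when a sliding mode exists nevertheless.
Let
\[
\Pi=I-b\,c^{T},\qquad D_\Sigma=\Pi D|_\Sigma,\qquad G(s)=c\cdot(s+D)^{-1}b .
\]
Thus $\Pi$ is the projection on $\Sigma$ along $b$, and $D_\Sigma$ is the
diffusion matrix of the motion on $\Sigma$. In a basis made of $b$ and a basis of
$\Sigma$, Cramer's rule gives
\begin{equation}\label{cramer}
c\cdot\adj(s+lD)\,b=\det(s+lD_\Sigma),\qquad
G(s)=\frac{\det(s+D_\Sigma)}{\det(s+D)} .
\end{equation}

In Section 2 we assume that the noise is tangent to $\Sigma$, that $f$ and
$\sigma_j$ are linear up to bounded regular terms, and that
\begin{equation}\label{popov}
\re\big[(1+iq\omega)\,G(i\omega)\big]>0\quad\forall\omega\in\R,
\qquad\text{for some }q>0 .
\end{equation}
We prove that, if $|h|$ is at most a small fraction of $\alpha$, every solution
slides on a prescribed interval $[t_0,T]$, $t_0>0$, with probability
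$1-O(\alpha^{-p})$ for all $p$. In Section 3 we suppose that $D_\Sigma$ has an
eigenvalue with negative real part and that $f=0$. Then a suitable tangent noise
excludes sliding. Without noise, an arbitrarily small matched disturbance
produces a solution which starts from $0$ and leaves $\Sigma$ at once, whatever
the gain. In Section 4 we show that, for $G(0)<0$ and $d\ge2$, uniqueness fails
from a smooth datum even if $f$, $\sigma_j$ and $h$ all vanish. The cause is
diffusion: for $D=I$, as for $D=0$, the problem is monotone in a suitable scalar
product and its solution is unique.

Section 5 draws the consequences. For $n=2$ the matrix $D_\Sigma$ is a number
$\kappa$, and $\kappa=0$ is the threshold for sliding. For any $n$, a parabolic
$D_\Sigma$ gives sliding once a large multiple of $b\,\Delta y$ is added to the
feedback. For $n\ge4$ this term cannot be omitted in general. We do not decide
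the borderline case in which the spectrum of $D_\Sigma$ touches the imaginary
axis from the right, and for $n=3$ we have no sharp criterion for the relay
alone. Unlike \cite{BBT}, we use periodic boundary conditions and only linear
switching functions.

Sliding modes in infinite dimensions were studied by Orlov and Utkin \cite{OU}
and by Levaggi \cite{Le}. The closest result for systems known to us is
\cite{BCGMR}, on a deterministic phase-field model. There a linear combination of
the unknowns is held by a feedback which is nonlocal in space, while the
pointwise relay is used to hold a single unknown. Results on finite time
extinction for multivalued stochastic equations, such as \cite{Ge} and
\cite{FHL}, concern the vanishing of the whole state, whereas here $n-1$
components keep moving and keep acting on $y$. The link between backward
parabolic limit equations and Turing instability was studied, for smooth fast
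reactions, in \cite{MPS}. Condition \eqref{popov} is Popov's criterion
\cite{Po}, applied here to the diffusion matrix. Other borrowed ideas are
credited where they are used.

\paragraph{Notation}
We write $|\cdot|_p$ for the norm of $L^p(\T^d)$, $\langle\cdot,\cdot\rangle$ for
the scalar product of $L^2(\T^d)$ and $\|\cdot\|_s$ for the norm of $H^s(\T^d)$.
The Bessel potential spaces are $H^{s,p}$. For a periodic function $u$, $\hat u_k$
is the mean value of $u\,e^{-ik\cdot\xi}$, and $J_N$ is the projection on the
frequencies $|k|\le N$. Throughout, $y=c\cdot X$. Constants $C$ may change from
line to line and never depend on $\alpha$.

\section{Sliding mode for the system \eqref{main}}
We work under the following assumptions.

\begin{Hypothesis}\label{hyp}\mbox{}
\begin{description}
\item[i)] $f(r)=A_0r+f^0(r)$, where $A_0$ is a constant matrix and $f^0$ is
bounded and Lipschitz.
\item[ii)] $\sigma_j(\xi,r)=A_j(\xi)r+\sigma_j^0(\xi,r)$, where
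$\sum_j\big(\|A_j\|_{C^k}^2+\|\sigma_j^0\|_{C^2_b}^2\big)<\infty$ for every $k$.
\item[iii)] $c\cdot\sigma_j(\xi,r)=0$ for all $r\in\Sigma$.
\end{description}
\end{Hypothesis}

The reason for iii) is that $y$ has no quadratic variation during a sliding
motion.

\begin{Definition}
Let $x\in H^1$. A solution of \eqref{main} on $[0,T]$ consists of a filtered
probability space, independent Brownian motions $\beta_j$ for its filtration, and
progressively measurable $X$, $\eta$, $h$, with $h$ bounded, such that almost
surely $X\in C([0,T];H^1)\cap L^2(0,T;H^2)$, $\eta\in\Sgn(y)$ a.e., and
\[
X(t)=x+\int_0^t\big(D\Delta X-f(X)+b(h-\alpha\eta)\big)\,ds
+\sum_j\int_0^t\sigma_j(\cdot,X)\,d\beta_j .
\]
\end{Definition}

For deterministic $h$, solutions are obtained by smoothing $\Sgn$ and passing to
the limit in law as in \cite[Section 3]{BBT}; the estimates are uniform because
the relay is bounded. Our positive results apply to all solutions, however they
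are constructed.

\begin{Definition}
The triple $(D,b,c)$ \emph{slides} if there is $\eps>0$ with the following
property. For all coefficients satisfying Hypothesis \ref{hyp}, all $0<t_0<T$ and
all $M$,
\[
\P\big(y(t)=0\ \ \forall t\in[t_0,T]\big)\to1\qquad\text{as }\alpha\to\infty,
\]
uniformly over the solutions with $\|x\|_1\le M$ and $|h|\le\eps\alpha$.
\end{Definition}

The motion on $\Sigma$ is described by the reduced equation
\begin{equation}\label{red}
d\bar X=\big(D_\Sigma\Delta\bar X-\Pi f(\bar X)+F\big)\,dt
+\sum_j\sigma_j(\cdot,\bar X)\,d\beta_j
\end{equation}
with $F=0$; a $\Sigma$-valued force $F$ will be needed in the proof. The
equivalent control is
\[
e(\bar X)=c\cdot\big(D\Delta\bar X-f(\bar X)\big).
\]

\begin{theorem}\label{t:slide}
Assume Hypothesis \ref{hyp} and \eqref{popov}. Then $D_\Sigma$ is parabolic, and
there is $\eps>0$, depending only on $D,b,c$, such that every solution with
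$|h|\le\eps\alpha$ has the following properties.\\
(i) If $x\in C^3(\T^d;\Sigma)$ and $\bar X$ solves \eqref{red} with $F=0$,
$\bar X(0)=x$, then $X=\bar X$ a.s. until the first time at which
$|e(\bar X)|_\infty\ge\eps\alpha$.\\
(ii) If $\|x\|_1\le M$, $0<t_0<T$, $p\ge1$ and $\alpha\ge1$, then
\begin{equation}\label{prob}
\P\big(y(t)=0\ \ \forall t\in[t_0,T]\big)\ge1-C\alpha^{-p},
\end{equation}
where $C$ depends only on $M,t_0,T,p,d$ and on $D,b,c,f,\sigma_j$.\\
In particular $(D,b,c)$ slides.
\end{theorem}

To prove (ii) we construct a process $\bar X$ which lives on $\Sigma$ and is
steered towards $X$ on more and more frequencies, and we show that the two meet
at time $t_0$. Steering low modes is the nudging method of \cite{AOT}, and gains
which blow up at a prescribed time appear in the finite time stabilization of
\cite{CN}. Here the steering cannot act on $y$. That component is controlled by
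the relay, which dissipates the \emph{measure} of the set $\{y\ne0\}$.

We first fix two quadratic forms. The function $(1+qs)G(s)$ is holomorphic on
$\re s\ge0$ and tends to $q$ at infinity. By \eqref{popov} and the minimum
principle its real part is positive there. By \eqref{cramer}, $D_\Sigma$ is
therefore parabolic. Lyapunov's theorem gives a positive definite $Q_\Sigma$ with
$Q_\Sigma D_\Sigma z\cdot z\ge|z|^2$ on $\Sigma$. The matrix
$Q=\Pi^TQ_\Sigma\Pi+cc^T$ is positive definite and, for some $\nu>0$,
\begin{equation}\label{Q}
Qb=c,\qquad QDr\cdot r\ge\nu|r|^2-C(c\cdot r)^2\qquad\forall r\in\R^n .
\end{equation}

For the second form we use the strict Kalman--Yakubovich--Popov lemma \cite{Ra}.
Let $A$ have no imaginary eigenvalue, and let $\mathcal Q(v,\zeta)$ be a real
quadratic form on $\R^n\times\R$ whose Hermitian extension is negative at $(0,1)$
and at $((i\omega-A)^{-1}b,1)$ for all real $\omega$. The lemma states that
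$Pv\cdot(Av+b\zeta)+\mathcal Q(v,\zeta)$ is negative definite for some symmetric
$P$. By \eqref{popov} it applies to $A=-D$ and yields $P$ and $\nu_0>0$ such that
\begin{equation}\label{kyp}
Pv\cdot v'-\zeta\,(c\cdot v+q\,c\cdot v')\le-\nu_0(|v|^2+\zeta^2),
\qquad\text{where }v'=-Dv+b\zeta .
\end{equation}
Taking $\zeta=0$ we get $PD+D^TP>0$, so $P$ is positive definite.

For $w\in H^2$ with $c\cdot w=y$, let $m$ be the measure of $\{y\neq0\}$ and set
\begin{align*}
Z&=\tfrac12\langle Qw,w\rangle,&
V&=\tfrac12\langle P\nabla w,\nabla w\rangle+q\alpha|y|_1,\\
Y&=\|y\|_1^2+\alpha|y|_1,& \cE&=|\Delta w|_2^2+\alpha^2m .
\end{align*}

\begin{Lemma}\label{l:kato}
For a solution of \eqref{main} write $dy=a\,dt+\sum_js_j\,d\beta_j$. Then
$a=\Delta y=0$ a.e. on $\{y=0\}$, $\langle\eta,\Delta y\rangle\le0$ for a.e. $t$,
and
\[
d|y|_1=\langle\eta,a\rangle\,dt+\sum_j\langle\eta,s_j\rangle\,d\beta_j .
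\]
\end{Lemma}
\begin{proof}
By iii), $s_j=c\cdot(\sigma_j(\cdot,X)-\sigma_j(\cdot,\Pi X))$. Hence
\begin{equation}\label{sj}
|s_j|\le C_j|y|,\qquad\textstyle\sum_jC_j^2<\infty .
\end{equation}
Let $\varphi\in C^2(\R)$ be convex with $\varphi(0)=0$ and $\varphi'(r)=\pm1$ for
$\pm r\ge1$. The number $\theta=\varphi'(0)$ can be chosen freely in $(-1,1)$.
Put $\varphi_\lambda(r)=\lambda\varphi(r/\lambda)$. Since $a$ is square
integrable, $y(\cdot,\xi)$ has a semimartingale version for a.e. $\xi$. Apply
It\^o's formula to $\varphi_\lambda(y)$ and integrate against $\psi\in C(\T^d)$.
By \eqref{sj} the second order term is $O(\lambda)$. As $\lambda\to0$ we obtain,
with $\sgn0=0$,
\[
d\langle\psi,|y|\rangle=\big\langle\psi\,(\sgn y+\theta1_{\{y=0\}}),a\big\rangle\,dt
+\sum_j\langle\psi\sgn y,s_j\rangle\,d\beta_j .
\]
Comparing two values of $\theta$, for a countable dense set of $\psi$, shows that
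$a=0$ a.e. on $\{y=0\}$. The choice $\psi=1$ then gives the formula for $|y|_1$.

The gradient of an $H^1$ function vanishes a.e. on its zero set. Using this twice
we get $\Delta y=0$ a.e. on $\{y=0\}$. Finally,
$\langle\eta,\Delta y\rangle=\lim_{\lambda\to0}
\langle\varphi_\lambda'(y),\Delta y\rangle\le0$.
\end{proof}

\begin{Lemma}\label{l:energy}
There are $\eps,\nu>0$, depending only on $D,b,c$, with the following property.
Let $w$ have the regularity of $X$, let $c\cdot w=y$, and suppose that
\[
dw=(D\Delta w-b\zeta+R-F)\,dt+\sum_jS_j\,d\beta_j,\qquad
\zeta=\alpha\eta-\tilde h,\quad c\cdot F=0,
\]
with $R\in L^2$, $F\in H^1$, $(S_j)\in\ell^2(H^1)$ square integrable in time.
Then at almost every time at which $|\tilde h|_\infty\le2\eps\alpha$ the drifts
$V'$ and $Z'$ of $V$ and $Z$ satisfy
\begin{align}
V'&\le-\nu\cE+C\Big(|R|_2^2+\sum_j|\nabla S_j|_2^2\Big)
-\langle P\nabla w,\nabla F\rangle,\label{V}\\
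Z'&\le-\nu|\nabla w|_2^2+C\Big(|\nabla y|_2^2+|w|_2^2+|R|_2^2+\sum_j|S_j|_2^2\Big)
-\langle Qw,F\rangle.\label{Z}
\end{align}
The coefficients of $d\beta_j$ in $dV$ and $dZ$ are
$\langle P\nabla w,\nabla S_j\rangle+q\alpha\langle\eta,s_j\rangle$ and
$\langle Qw,S_j\rangle$.
\end{Lemma}
\begin{proof}
Let $\eps\le1/4$. On $\{y\ne0\}$ we have $y\zeta>0$, $|\zeta|\ge\alpha/2$ and
$|\tilde h|\le4\eps|\zeta|$. In particular
$\langle Qw,b\zeta\rangle=\langle y,\zeta\rangle\ge0$, and \eqref{Z} follows from
It\^o's formula and \eqref{Q}.

Put $v=\Delta w$ and $v'=-Dv+b\zeta$. Then $\Delta y=c\cdot v$ and
$a=c\cdot(R-v')$. By It\^o's formula in $H^1$ and Lemma \ref{l:kato},
\[
V'=\langle Pv,v'-R\rangle+q\langle\alpha\eta,a\rangle
-\langle P\nabla w,\nabla F\rangle
+\tfrac12\sum_j\langle P\nabla S_j,\nabla S_j\rangle .
\]
The same lemma shows that $qa-\Delta y$ vanishes on $\{y=0\}$ and that
\begin{align*}
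q\langle\alpha\eta,a\rangle&\le\langle\alpha\eta,qa-\Delta y\rangle
=\big\langle\zeta+\tilde h1_{\{y\ne0\}},\,qa-c\cdot v\big\rangle\\
&\le-\langle\zeta,c\cdot v+q\,c\cdot v'\rangle
+C\eps\big(|v|_2^2+|\zeta|_2^2\big)+C|R|_2|\zeta|_2 .
\end{align*}
Choose $\eps$ with $C\eps\le\nu_0/4$ and use \eqref{kyp} and Young's inequality.
This leaves the negative term $-\frac{\nu_0}2(|v|_2^2+|\zeta|_2^2)$. Since
$|\zeta|_2^2\ge\alpha^2m/4$, we obtain \eqref{V}.
\end{proof}

\begin{Lemma}\label{l:support}
There is $\nu_1>0$ such that, for every $K\ge1$,
\[
Y\le\nu_1\alpha^2K^{-(d+4)/2}\quad\Longrightarrow\quad KY\le\cE .
\]
\end{Lemma}
\begin{proof}
If $m\ge\nu_1K^{-(d+2)/2}$, then $KY\le\alpha^2m\le\cE$. Suppose the contrary and
put $\gamma=1/(d+2)$. The H\"older and Sobolev inequalities give
$|u|_2\le Cm^\gamma\|u\|_1$ for every $u\in H^1$ which vanishes a.e. on $\{y=0\}$.
Applying this to $y$ and $\nabla y$ we find
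$\|y\|_1\le Cm^\gamma(|\Delta y|_2+\|y\|_1)$. For small $\nu_1$ it follows that
\[
\|y\|_1\le Cm^\gamma|\Delta y|_2,\qquad
\alpha|y|_1\le\alpha m^{1/2}|y|_2\le Cm^{2\gamma}\,\alpha m^{1/2}|\Delta y|_2 .
\]
Hence $KY\le CKm^{2\gamma}\cE\le C\nu_1^{2\gamma}\cE\le\cE$.
\end{proof}

\begin{Lemma}\label{l:red}
Let $K\ge1$. Let $F$ be progressively measurable and $\Sigma$-valued with
$\|F\|_{C^1}\le K$, and let the initial datum of \eqref{red} be deterministic and
$\Sigma$-valued with $C^3$ norm at most $K$. Then \eqref{red} has a unique
solution. Its paths are continuous in $C^2(\T^d;\Sigma)$, and
$\E\sup_{t\le T}\|\bar X(t)\|_{C^2}^p\le CK^{2p}$ for every $p\ge1$.
\end{Lemma}
\begin{proof}
We may take $p$ large. The kernel of $e^{tD_\Sigma\Delta}$ is the periodization of
$t^{-d/2}\Gamma(\xi/\sqrt t)$ with $\Gamma$ a Schwartz function. So the semigroup
maps $H^{s,p}$ into $H^{s+\theta,p}$ with norm at most $Ct^{-\theta/2}$ for
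$t\le T$. By the factorization method (see \cite{DZ}, \cite{Br}), stochastic
convolution is bounded from $L^p(\Omega\times(0,T);H^{s,p}(\ell^2))$ to
$L^p(\Omega;C([0,T];H^{s+7/8,p}))$. By H\"older's inequality, deterministic
convolution gains $3/2$ derivatives in the same sense.

The coefficients are Lipschitz on $L^2(\T^d;\Sigma)$ and have linear growth on
$H^{1,p}$. Hence the Picard iterates converge in $L^2$ to the unique solution, and
Gronwall's lemma gives $\sup_t\E\|\bar X\|_{H^{1,p}}^p\le CK^p$. The convolution
estimates and the embedding $H^{15/8,p}\subset C^{7/4}$ improve this to
$\E\sup_t\|\bar X\|_{C^{7/4}}^p\le CK^p$, for all large $p$. By ii),
\[
\Big(\sum_j\|\sigma_j(\cdot,\bar X)\|_{C^{7/4}}^2\Big)^{1/2}
\le C\big(1+\|\bar X\|_{C^{7/4}}\big)^2 .
\]
Since $C^{7/4}\subset H^{3/2,p}$, a second application of the convolution
estimates gives the claim in $H^{19/8,p}\subset C^2$.
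\end{proof}

\begin{proof}[Proof of Theorem \ref{t:slide}]
If $\bar X$ solves \eqref{red}, then $w=X-\bar X$ has the form required in Lemma
\ref{l:energy}, with
\[
\tilde h=h+e(\bar X),\qquad R=f(\bar X)-f(X),\qquad
S_j=\sigma_j(\cdot,X)-\sigma_j(\cdot,\bar X).
\]
Hypothesis \ref{hyp} gives
\begin{equation}\label{RS}
|R|^2+\sum_j|S_j|^2\le C|w|^2,\qquad
\sum_j|\nabla S_j|^2\le C|\nabla w|^2+C(1+|\nabla\bar X|^2)|w|^2 .
\end{equation}
For (i), stop when $|e(\bar X)|_\infty\ge\eps\alpha$ or $\|\bar X\|_{C^2}\ge k$.
For a suitable $C_k$ the stopped process $e^{-C_kt}(Z+V)$ is a nonnegative local
supermartingale starting from $0$, so it vanishes. Now let $k\to\infty$.

We prove (ii) in three steps. We may assume that $\alpha$ is large and $p\ge2$.
Put $t_1=t_0/2$.

\medskip\noindent\emph{Step 1. The energy at time $t_1$ is at most logarithmic in
$\alpha$.} Apply Lemma \ref{l:energy} with $w=X$, $F=0$, $\tilde h=h$, $R=-f(X)$
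and $S_j=\sigma_j(\cdot,X)$. The process $\Phi=1+Z+V$ is comparable to
$1+\|X\|_1^2+\alpha|y|_1$. Using also \eqref{sj}, we have
\begin{equation}\label{Phi}
d\Phi\le(C\Phi-\nu\cE)\,dt+d\mathcal M,\qquad
d\langle\mathcal M\rangle\le C\Phi^2dt,
\end{equation}
with $\mathcal M$ a local martingale. As $\Phi(0)\le C\alpha$, this gives
$\E\Phi(t)^p\le C\alpha^p$, and so $\E|y(t)|_1^p\le C$, for all $p$ and $t\le T$.

Fix an integer $s>2+d/2$. The process $z=\Pi X$ solves
\begin{equation}\label{zeq}
dz=\big(D_\Sigma\Delta z+\Pi Db\,\Delta y-\Pi f(X)\big)dt
+\sum_j\Pi\sigma_j(\cdot,X)\,d\beta_j,
\end{equation}
an equation which does not contain the relay. We have
$\|\Delta y\|_{-s}+\|y\|_{-s}\le C|y|_1$. Because the nonlinear parts of the
coefficients are bounded,
\[
\|f(X)\|_{-s}^2+\sum_j\|\sigma_j(\cdot,X)\|_{-s}^2
\le C\big(1+\|z\|_{-s}^2+|y|_1^2\big).
\]
The operator $D_\Sigma\Delta$ is dissipative in $H^{-s}$ with the weight
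$Q_\Sigma$. By It\^o's formula and Gronwall's lemma, $H=1+\|X\|_{-s}^2$ therefore
satisfies $\E H(t)^p\le C$ for all $p$.

Next, for every $\lambda\ge1$,
\begin{equation}\label{interp}
\lambda\Phi\le\nu\cE+C\lambda^{s+2}H .
\end{equation}
Indeed, $|y|_1\le m^{1/2}|y|_2$ gives
$\lambda\Phi\le\nu\alpha^2m+\lambda+C\lambda\|X\|_1^2+C\lambda^2|X|_2^2$. In the
last two terms, the frequencies with $|k|^2\ge C_1\lambda$ contribute at most
$\nu|\Delta X|_2^2$ if $C_1$ is large. The other frequencies contribute at most
$C\lambda^{s+2}\|X\|_{-s}^2$.

By \eqref{Phi}, \eqref{interp} and Young's inequality, the drift of $\Phi^p$ is at
most $(C-\lambda)\Phi^p+C\lambda^{1+p(s+1)}H^p$. For large $\lambda$ we deduce
that $\E\Phi(t_1)^p\le C\alpha^pe^{-\lambda t_1/2}+C\lambda^{p(s+1)}$. Taking for
$\lambda$ a large multiple of $\log\alpha$, we get
\begin{equation}\label{log}
\E\Phi(t_1)^p\le C(\log\alpha)^{p(s+1)} .
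\end{equation}

\medskip\noindent\emph{Step 2. A sliding process which tracks $X$.} Set
\[
\Lambda=\alpha^{1/(d+7)},\qquad\delta=\Lambda^{-4},\qquad
N(t)^2=\frac{L}{t_0-t}\quad(t_1\le t<t_0),
\]
where $L\ge t_0$ will be chosen independently of $\alpha$. On $[t_1,t_0)$ solve
\eqref{red} with
\[
\bar X(t_1)=0,\qquad F=N^2J_N\Pi w,\qquad w=X-\bar X .
\]
On compact subintervals this is an equation with Lipschitz coefficients in $L^2$.
By Lemma \ref{l:red} and localization its solution is continuous in $C^2$. With
$Z$ and $V$ now formed from this $w$, define
\[
U=Z+\delta V,\qquad\tilde U=N^{d+6}U,\qquad
\rho=t_0\wedge\inf\{t\in[t_1,t_0):\tilde U(t)\ge\Lambda\}.
\]
For $t<\rho$, Bernstein's inequality gives
$\|F\|_{C^1}\le CN^{3+d/2}|w|_2\le C\Lambda^{1/2}$. Redefine $F=0$ from time
$\rho$ on, and let $\bar X$ be the corresponding solution on $[t_1,T]$. Put
$\rho'=T\wedge\inf\{t\ge t_1:\|\bar X(t)\|_{C^2}\ge\Lambda^2\}$. Lemma
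\ref{l:red} yields
\begin{equation}\label{rhoprime}
\P(\rho'<T)\le C\Lambda^{-p}.
\end{equation}

Before $\rho'$ we have $|e(\bar X)|\le C\Lambda^2\le\eps\alpha$, so Lemma
\ref{l:energy} applies. We also have $\delta|\nabla\bar X|^2\le C$. By
\eqref{sj} and \eqref{RS}, the martingale part of $U$ has quadratic variation at
most $CU^2dt$, and the drift of $U$ satisfies
\begin{equation}\label{U1}
U'\le CU+C|\nabla y|_2^2-\nu|\nabla w|_2^2-\nu\delta\cE
-\langle Qw,F\rangle-\delta\langle P\nabla w,\nabla F\rangle .
\end{equation}

\medskip\noindent\emph{Step 3. The two processes meet at time $t_0$.} Let
$t<\rho\wedge\rho'$ and $z_N=J_N\Pi w$. Since
$w=z_N+bJ_Ny+(I-J_N)w$, there is $\nu_2>0$ with
\[
\langle Qw,F\rangle\ge\nu_2N^2|z_N|_2^2,\qquad
\langle P\nabla w,\nabla F\rangle\ge N^2\big(\nu_2|\nabla z_N|_2^2-C|\nabla y|_2^2\big).
\]
The same decomposition gives
\begin{align*}
N^2|w|_2^2&\le C\big(N^2|z_N|_2^2+N^2|y|_2^2+|\nabla w|_2^2\big),\\
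N^2|\nabla w|_2^2&\le C\big(N^2|\nabla z_N|_2^2+N^2|\nabla y|_2^2+|\Delta w|_2^2\big).
\end{align*}
Insert these bounds in \eqref{U1} and recall that $N\ge1$, $\delta\le1$ and
$\alpha|y|_1\le Y$. We obtain constants $\mu>0$ and $C_2\ge1$, independent of
$\alpha$ and $L$, such that
\begin{equation}\label{U2}
U'\le(C-\mu N^2)\,U+\frac{\nu\delta}{2}\,(KY-\cE),\qquad K=C_2N^2\delta^{-1}.
\end{equation}
Fix $L\ge\max\{t_0,(d+6)/(2\mu)\}$. For $t<\rho$,
\[
Y\le C\delta^{-1}U\le C\Lambda^5N^{-d-6},\qquad
\alpha^2K^{-(d+4)/2}=C_2^{-(d+4)/2}\Lambda^6N^{-d-4}.
\]
So for large $\alpha$ Lemma \ref{l:support} shows that the last term of
\eqref{U2} is nonpositive. The logarithmic derivative of $N^{d+6}$ is
$(d+6)N^2/(2L)\le\mu N^2$. Hence the drift of $\tilde U$ is at most $C\tilde U$,
and $e^{-Ct}\tilde U^p$, stopped at $\rho\wedge\rho'$, is a nonnegative
supermartingale on $[t_1,t_0)$ for a suitable $C$. Since
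$\tilde U(t_1)\le C\Phi(t_1)$, the maximal inequality and \eqref{log} give
\begin{equation}\label{rho}
\P(\rho<t_0,\ \rho\le\rho')\le C\Lambda^{-p}(\log\alpha)^{p(s+1)} .
\end{equation}

On the event $\{\rho=t_0<\rho'\}$ we have $U(t)\le\Lambda N(t)^{-d-6}\to0$ as
$t\uparrow t_0$. Thus $U(t_0)=0$. On $[t_0,\rho']$ the force vanishes and
\eqref{U1} gives $U'\le C\delta^{-1}U$, so $U$ stays at $0$, as in the proof of
(i). Consequently $X=\bar X$ on $[t_0,T]$ almost surely outside the events in
\eqref{rhoprime} and \eqref{rho}. As $p$ is arbitrary, \eqref{prob} follows.
\end{proof}

\begin{Remark}
One cannot expect probability one in \eqref{prob}. Suppose that $c\cdot Dv\ne0$ for
some $v\in\Sigma$, and take $f=0$, $h=0$ and the single noise
$v\cos\xi_1\,d\beta_1$. Sliding on $[t_0,T]$ forces $|c\cdot D\Delta X|\le\alpha$
there. On the same event, \eqref{zeq} identifies the first Fourier coefficient of
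$c\cdot D\Delta X(T)$ with a variable which, given the past up to $t_0$, is a
nondegenerate Gaussian. It exceeds $\alpha$ with positive probability.
\end{Remark}

\section{Loss of the sliding mode}
Here we suppose that the reduced equation has a backward parabolic part.

\begin{theorem}\label{t:loss}
Let $D_\Sigma$ have an eigenvalue $\lambda$ with $\re\lambda<0$, and let $f=0$.\\
(i) There is an analytic function $\sigma_1\colon\T^d\to\Sigma$ such that, for the
single additive noise $\sigma_1\,d\beta_1$ and any $\alpha$, $h$ and $x$, every
solution a.s. has no time interval on which $y=0$. Thus $(D,b,c)$ does not
slide.\\
(ii) Let all $\sigma_j$ vanish and let $x=0$. For every $\eps\in(0,1]$ there are
$T_*,\theta_*>0$ with the following property. For every $\alpha>0$ there is a
deterministic $h$ with $|h|\le\eps\alpha$ for which \eqref{main} has, besides
$X\equiv0$, a solution satisfying
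\[
\sup_{s\le t}|y(s)|_\infty\ge\theta_*\,\alpha\,t\qquad\forall t\in(0,T_*].
\]
\end{theorem}

Part (i) is elementary and applies to any control acting along $b$. Part (ii) has
no counterpart in finite dimensions, where $X\equiv0$ is the only solution whether
or not the motion on $\Sigma$ is stable.

\begin{proof}[Proof of Theorem \ref{t:loss} (i)]
Choose a complex linear form $\ell$ on $\Sigma$ with $\ell D_\Sigma=\lambda\ell$,
and $v\in\Sigma$ with $\ell v=1$. Put
$\sigma_1=v\sum_{k\in\mathbb Z}e^{-|k|}e^{ik\xi_1}$, and let $z_k$ be the
coefficient of $e^{ik\xi_1}$ in $\ell\Pi X$. Fix rational $s<t$. On the event that
$y=0$ on $[s,t]$, equation \eqref{zeq} gives
\[
z_k(t)=\Theta_k:=e^{-\lambda k^2(t-s)}z_k(s)
+e^{-|k|}\int_s^te^{-\lambda k^2(t-r)}\,d\beta_1(r).
\]
The last term is Gaussian and independent of $z_k(s)$, and its variance tends to
infinity with $k$. Hence $\P(|\Theta_k|\le1)\to0$. But $z_k(t)\to0$ a.s., so the
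event has probability zero.
\end{proof}

For (ii) we construct a cascade in which oscillations of each period create
oscillations of twice that period. It is enough to take $\alpha=1$ and functions
of one space variable. The equation is then
\begin{equation}\label{det}
\partial_tX=D\partial_\xi^2X+b(h-\eta),\qquad\eta\in\Sgn(c\cdot X),\quad|h|\le1 .
\end{equation}
It is invariant under $X\mapsto L^{-2}X(L^2t,L\xi)$.

In the rest of this section $|\cdot|$ is a Hermitian norm on $\mathbb C^n$ whose
scalar product satisfies $\re(Dv,v)\ge\nu|v|^2$ with $\nu>0$. Put $M=2|b|/\nu$.
Call a continuous periodic function $x$ \emph{admissible} if
$|\hat x_k|\le M/k^2$ for all its frequencies $k\ne0$. This property is invariant
under the scaling. It is also preserved by \eqref{det}, because
$\frac{d}{dt}|\hat X_k|\le-\nu k^2|\hat X_k|+2|b|$.

An admissible solution satisfies $|\partial_t\hat X_k|\le C$ for all $k$. So all
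admissible $2\pi$-periodic solutions have a common modulus of continuity in
$(t,\xi)$. The relation $\eta\in\Sgn(y)$ is preserved under uniform convergence of
$y$ and weak-star convergence of $\eta$. The same bounds hold when $\Sgn(y)$ is
replaced by $\tanh(jy)$. Letting $j\to\infty$, we obtain a global $2\pi$-periodic
solution with $h=0$ from every admissible $2\pi$-periodic datum.

Put $\mu=-\lambda$ and $v_0=(\mu+D)^{-1}b$. By \eqref{cramer}, $c\cdot v_0=0$, and
so $D_\Sigma v_0=\lambda v_0$. Also $0<|v_0|\le|b|/\nu$. The next lemma creates a
growing sliding solution while changing the output only in a small rectangle. It
uses Tychonoff's series in the manner of the flatness method \cite{LMR}.

\begin{Lemma}\label{l:seed}
For $0<r\le1$ there are smooth complex functions $W$, $H$ on $\R^2$, of period
$4\pi$ in $\xi$, such that $\partial_tW=D\partial_\xi^2W+bH$ and
\begin{description}
\item[a)] $W=0$ and $H=0$ for $t\le0$;
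\item[b)] $H=E$ and $W=4v_0E$ for $t\ge r$, where $E=e^{\mu t/4+i\xi/2}$;
\item[c)] $c\cdot W$ is supported in $[0,r]\times([-r,r]+4\pi\mathbb Z)$.
\end{description}
\end{Lemma}
\begin{proof}
Let $\chi(t)$ be a Gevrey function of order $3/2$ which equals $0$ for $t\le0$ and
$1$ for $t\ge r$. With $g(t)=\chi(t)e^{\mu t/4}$ set
\[
\Psi(t,\xi)=\sum_{j\ge0}\lambda^{-j}g^{(j)}(t)
\Big(\frac{\xi^{2j}}{(2j)!}+\frac i2\,\frac{\xi^{2j+1}}{(2j+1)!}\Big).
\]
Locally $|g^{(j)}|\le C^{j+1}(j!)^{3/2}$, so the series converges with all its
derivatives. Its sum solves $\partial_t\Psi=\lambda\partial_\xi^2\Psi$, vanishes
for $t\le0$ and equals $E$ for $t\ge r$. Take $\vartheta\in C_c^\infty(0,4\pi)$
equal to $1$ on $[r,4\pi-r]$. Define $\psi=\chi E+\vartheta\,(\Psi-\chi E)$ for
$0\le\xi\le4\pi$ and extend it periodically. Then $\psi$ is smooth and
$(\partial_t-\lambda\partial_\xi^2)\psi$ is supported in the set described in c).

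Let $p_0=4^{-n}\det(\mu+D)\ne0$ and
\[
W=p_0^{-1}\adj(\partial_t-D\partial_\xi^2)\,b\,\psi,\qquad
H=p_0^{-1}\det(\partial_t-D\partial_\xi^2)\,\psi .
\]
The equation and properties a), b) follow at once. By \eqref{cramer},
$c\cdot W=p_0^{-1}\det(\partial_t-D_\Sigma\partial_\xi^2)\psi$. This operator has
the factor $\partial_t-\lambda\partial_\xi^2$, which proves c).
\end{proof}

Let $\Pi_u$ be $\Pi$ followed by the spectral projection of $D_\Sigma$ associated
with the eigenvalues of negative real part. Let $D_u$ be the restriction of
$D_\Sigma$ to the range of $\Pi_u$. Fix $\eps\in(0,1]$, and let $\mathcal K$ be the
set of admissible $2\pi$-periodic functions with
\[
|\Pi_u\hat x_1|\ge\eps|v_0|/2 .
\]
This set contains $\eps\re(v_0e^{i\xi})$.

\begin{Lemma}\label{l:double}
There are $\tau,\theta>0$ such that every $x\in\mathcal K$ is the initial value of
a $4\pi$-periodic solution of \eqref{det} on $[0,\tau]$ with
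\[
|h|\le\eps,\qquad\sup|c\cdot X|\ge\theta,\qquad
\tfrac14X(\tau,2\,\cdot\,)\in\mathcal K .
\]
\end{Lemma}
\begin{proof}
Let $X^0$ be a global $2\pi$-periodic solution from $x$ with $h=0$, and put
$y^0=c\cdot X^0$. By \eqref{zeq}, the function $z=\Pi_u\hat X_1^0$ solves
$\dot z=-D_uz-\Pi_uDb\,\hat y_1^0$. Therefore
\[
z(0)=e^{tD_u}z(t)+\int_0^te^{sD_u}\Pi_uDb\;\hat y^0_1(s)\,ds .
\]
The matrices $e^{tD_u}$ decay exponentially, $z(t)$ is bounded by admissibility,
and $|z(0)|\ge\eps|v_0|/2$. Hence there are $\tau_0,\theta>0$, independent of $x$,
and a point $(t_*,\xi_*)$ with $t_*\le\tau_0$ at which $|y^0|\ge4\theta$. By the
common modulus of continuity there is $r\in(0,1]$, independent of $x$, such that
\begin{equation}\label{box}
|y^0|\ge2\theta\quad\text{on }[t_*,t_*+r]\times[\xi_*-r,\xi_*+r].
\end{equation}

Take $W,H$ from Lemma \ref{l:seed}. For $\tau\ge\tau_0+1$ put
$a=\eps e^{-(\tau-t_*)\re\mu/4}$ and
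\[
X=X^0+a\re W(t-t_*,\xi-\xi_*),\qquad h=a\re H(t-t_*,\xi-\xi_*).
\]
Choose $\tau$, independently of $x$, so large that $a|H|\le\eps$ and
$a|c\cdot W|\le\theta$ on $[0,r]\times\R$. By a) and b), $|h|\le\eps$ on all of
$[0,\tau]$. By c) and \eqref{box}, $c\cdot X$ and $y^0$ have the same sign and the
same zeros, and $\sup|c\cdot X|\ge\theta$. So $X$ solves \eqref{det} with the same
$\eta$ as $X^0$. In particular $X(\tau)$ is admissible.

The function $X^0$ does not contain the frequency $1/2$. By b) and
$\Pi_uv_0=v_0$ we thus have $|\Pi_u\hat X_{1/2}(\tau)|=2\eps|v_0|$, which gives
the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:loss} (ii)]
Put $s_j=4^{-j}\tau/3$, so that $s_{j-1}-s_j=4^{-j}\tau$, and let $T_*=s_0$. Fix
$x_*\in\mathcal K$ and $J\ge1$. Start at time $s_J$ from $4^{-J}x_*(2^J\xi)$, and
apply the rescaled Lemma \ref{l:double} on $[s_j,s_{j-1}]$ for $j=J,\dots,1$. This
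gives an admissible $2\pi$-periodic solution $X^J$ on $[s_J,T_*]$, with
$|h^J|\le\eps$ and
\begin{equation}\label{lower}
\sup_{s_j\le t\le s_{j-1}}|c\cdot X^J(t)|_\infty\ge4^{-j}\theta,\qquad1\le j\le J .
\end{equation}
Extend $X^J$ to $[0,s_J]$ by its initial value, and $h^J$, $\eta^J$ by zero. The
$X^J$ are equicontinuous and $X^J(0)\to0$. Along a subsequence $X^J\to X$
uniformly, while $h^J\to h$ and $\eta^J\to\eta$ weak-star in $L^\infty$.

The limit solves \eqref{det} with $X(0)=0$ and $|h|\le\eps$. It belongs to
$C([0,T_*];H^1)\cap L^2(0,T_*;H^2)$ because $h-\eta$ is bounded. It satisfies
\eqref{lower} for every $j$, which gives the claimed bound with
$\theta_*=3\theta/(16\tau)$. For the same $h$, the zero function is a solution
with $\eta=h$.
\end{proof}

\section{Nonuniqueness for an attracting relay}
We now remove the disturbance as well, and consider
\begin{equation}\label{pure}
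\partial_tX-D\Delta X+\alpha\,b\,\Sgn(c\cdot X)\ni0,\qquad X(0)=x .
\end{equation}

\begin{theorem}\label{t:nonuniq}
Let $d\ge2$ and $G(0)=c\cdot D^{-1}b<0$. For every $\alpha>0$ there are
$x\in C^\infty(\T^d;\R^n)$, as small as we wish in $C^1$, and $T>0$ such that
\eqref{pure} has two solutions on $[0,T]$ which differ at every positive time.
\end{theorem}

For a scalar equation such behaviour requires a repelling discontinuity, as in
\cite{GH}. Here the relay attracts, but in the plane the response of $y$ to a point
source, measured at the source, has the sign of $G(0)$. We build two self-similar
solutions and transfer them to the torus using a high power of $t$ as a weight, a
device which appears also in \cite{ABC}.

\begin{proof}
It suffices to treat $d=2$ and $\alpha=1$. We may then add dummy variables and
replace $X$ by $\alpha k^{-2}X(k^2t,k\xi)$ with $k$ a large integer.

\medskip\noindent\emph{Step 1. Self-similar profiles.} On $\R^2$ the kernel of
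$c\cdot e^{tD\Delta}b$ is $K_t(\xi)=t^{-1}K(\xi/\sqrt t)$, where
\[
K(\xi)=\frac1{4\pi}\,c\cdot D^{-1}e^{-|\xi|^2D^{-1}/4}\,b,\qquad
K(0)=\frac{G(0)}{4\pi}.
\]
The function $K$ is radial, and it has Gaussian decay together with its
derivatives. For $0<\rho\le1$ let $\chi_0$ be the indicator of
$\{|\xi|\le\rho\sqrt t\}$. By scaling, the space-time convolution $2K*\chi_0$ has
the form $t\,\Theta(|\xi|/\sqrt t)$. The Lipschitz constant of $\Theta$ is at most
\[
C\int_0^1\min\{s^{-1/2},\rho^2s^{-3/2}\}\,ds\le C_1\rho,
\]
with $C_1$ independent of $\rho$. Moreover
\[
\Theta(0)=2\int_0^1\int_{|\xi|\le\rho\sqrt{1-s}}K_s(\xi)\,d\xi\,ds
=G(0)\,\rho^2\log\frac1\rho+O(\rho^2).
\]
To see this, note that the times $s\le\rho^2$ contribute $O(\rho^2)$, while
$K_s(\xi)=s^{-1}(K(0)+O(\rho^2/s))$ for the others.

Put $A=C_1+1$. Since $G(0)<0$, we can fix $\rho$ so small that
$B=-A\rho^2-\Theta(\rho)>0$. The profile $\mathcal Y(r)=Ar^2+B+\Theta(r)$ vanishes
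at $\rho$, and
\begin{equation}\label{trans}
\frac{\mathcal Y(r)}{r-\rho}\ge A(r+\rho)-C_1\rho\ge\rho,\qquad r\ge0,\ r\ne\rho .
\end{equation}

The vectors $c$ and $D^Tc$ are independent, since $D^Tc=lc$ would give $l>0$ and
$G(0)=1/l$. So there is $v\in\R^n$ with $c\cdot v=A$ and $4c\cdot Dv-1=B$. The
function $|\xi|^2v+t(4Dv-b)$ solves $\partial_tX=D\Delta X-b$ on $\R^2$, and its
output is $A|\xi|^2+Bt$.

\medskip\noindent\emph{Step 2. The first solution on the torus.} Identify $\T^2$
with $[-\pi,\pi)^2$. Let $\phi\in C^\infty(\T^2)$ equal $|\xi|^2$ for $|\xi|\le1$
and be positive elsewhere, and take $x=\phi v$. For measurable
$0\le\chi\le1$, let $X_\chi$ solve
\[
\partial_tX_\chi=D\Delta X_\chi-b(1-2\chi),\qquad X_\chi(0)=x,
\]
and put $y_\chi=c\cdot X_\chi$. Uniformly in $\chi$ we have $y_\chi=A\phi+O(t)$.
Thus $y_\chi>0$ for $|\xi|\ge1/2$ and small $t$. If $\chi$ is supported in
$\{|\xi|\le1\}$, the Gaussian decay of the kernel gives $\gamma>0$, independent of
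$\chi$, such that
\begin{equation}\label{local}
y_\chi=A|\xi|^2+Bt+2K*\chi+O(e^{-\gamma/t}),\qquad|\xi|\le1/2,
\end{equation}
where the convolution is taken on $\R^2$. For $\chi\equiv0$ the output is
therefore positive everywhere at small positive times. This is the first solution
of \eqref{pure}.

\medskip\noindent\emph{Step 3. The second solution.} For a large number $p$ and a
small $T$ let
\[
\mathcal N=\big\{(t,\xi):0<t\le T,\ \big||\xi|-\rho\sqrt t\big|\le t^{p+1/2}\big\}.
\]
Let $\mathcal C$ be the set of $\chi$ with $0\le\chi\le1$ and $\chi=\chi_0$ a.e.
outside $\mathcal N$. The part of any circle lying in a disc of radius $R$ has
length at most $2\pi R$. Hence the integral of $|K_t|$ over any circle is at most
$Ct^{-1/2}$. It follows that, for $\chi\in\mathcal C$,
\[
|2K*(\chi-\chi_0)|\le C\int_0^t(t-s)^{-1/2}s^{p+1/2}\,ds\le\frac\rho2\,t^{p+1},
\]
provided $p$ is large. Fix such a $p$.

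Outside $\mathcal N$, \eqref{trans} gives
$|t\,\mathcal Y(|\xi|/\sqrt t)|\ge\rho t^{p+1}$. By \eqref{local} we can choose $T$
so small that $\mathcal N\subset\{|\xi|<1/2\}$ and that, for every
$\chi\in\mathcal C$, the function $y_\chi$ has the strict sign of
$|\xi|-\rho\sqrt t$ outside $\mathcal N$. Thus
\[
\chi\mapsto\{\chi':1-2\chi'\in\Sgn(y_\chi)\text{ a.e.}\}
\]
maps $\mathcal C$ to nonempty convex subsets of $\mathcal C$.

The set $\mathcal C$ is convex and weak-star compact in $L^\infty$. The map has a
closed graph, because $\chi\mapsto y_\chi$ is continuous on $\mathcal C$ from the
weak-star to the uniform topology. By the Kakutani--Fan--Glicksberg theorem it has
a fixed point $\chi$. Then $X_\chi$ solves \eqref{pure}. If $T^p<\rho$, its output
is negative at $\xi=0$ for all $0<t\le T$, so it differs from the first solution.
\end{proof}

\section{Sliding mode control of systems with unequal diffusivities}
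We begin with two components. Then $D_\Sigma$ is multiplication by a real number,
which by \eqref{cramer} is
\[
\kappa=(c\cdot D^{-1}b)\det D .
\]
For $D=\diag(d_1,d_2)$ this reads $\kappa=c_1b_1d_2+c_2b_2d_1$.

\begin{theorem}\label{t:two}
Let $n=2$.\\
(i) If $\kappa>0$, then $(D,b,c)$ slides, and all the conclusions of Theorem
\ref{t:slide} hold under Hypothesis \ref{hyp}.\\
(ii) If $\kappa<0$, then $(D,b,c)$ does not slide. The conclusions of Theorem
\ref{t:loss} hold, and so do those of Theorem \ref{t:nonuniq} when $d\ge2$.\\
(iii) If $0\le\kappa\le\tr D$ and Hypothesis \ref{hyp} holds, two solutions with
the same $x$, $h$ and $\beta_j$ coincide.
\end{theorem}
\begin{proof}
We have $G(s)=(s+\kappa)/(s^2+s\tr D+\det D)$, with $\tr D>0$ and $\det D>0$. If
$\kappa>0$, take $q=\kappa/\det D$. Then
\[
\re\big[(1+iq\omega)G(i\omega)\big]
=\frac{q(\det D-\omega^2)^2+(1+q\kappa)\,\omega^2\tr D}{|\det(i\omega+D)|^2}>0,
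\]
which proves (i). If $\kappa<0$, then $G(0)<0$, and (ii) follows from Sections 3
and 4.

For (iii) use a basis made of $b$ and a vector of $\Sigma$. In it
$D=\left(\begin{smallmatrix}a_0&a_1\\a_2&\kappa\end{smallmatrix}\right)$ with
$a_0\ge0$, $\kappa\ge0$ and $a_1a_2<a_0\kappa$. There is $l>0$ with
$(a_1+la_2)^2\le4la_0\kappa$: take $l=|a_1/a_2|$ if $a_1a_2\ne0$, and $l$ large or
small otherwise. In these coordinates $Q=\diag(1,l)$ satisfies $QD+D^TQ\ge0$ and
$Qb=c$. So for the difference $w$ of two solutions, both the diffusion and the
relay contribute nonpositive terms to $d\langle Qw,w\rangle$. Gronwall's lemma
gives $w=0$.
\end{proof}

We do not know whether uniqueness holds for all data when $\kappa>\tr D$.

For general $n$ we allow the control $-\alpha\Sgn(y)+k\Delta y$ along $b$. This
replaces $D$ by $D_k=D+k\,bc^T$ and does not change $D_\Sigma$.

\begin{theorem}\label{t:n}\mbox{}\\
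(i) If $D_\Sigma$ is parabolic, then for all large $k$ the matrix $D_k$ is
parabolic and satisfies \eqref{popov}. Hence $(D_k,b,c)$ slides.\\
(ii) If $D_\Sigma$ has an eigenvalue with negative real part, there is no $k$ for
which $D_k$ is parabolic and $(D_k,b,c)$ slides.\\
(iii) For every $n\ge4$ there are a positive diagonal $D$ and vectors $b,c$ such
that $D_\Sigma$ is parabolic but $(D,b,c)$ does not slide. For these data and every
$\alpha$, equation \eqref{pure} has travelling waves, arbitrarily small in $C^1$,
with $y(t)\ne0$ a.e. in $\T^d$ for all $t$.
\end{theorem}

The algebra in (i) is the classical passification by output feedback (see
\cite{Fr}). The proof of (iii) adapts the harmonic balance method \cite{Ts} to
travelling waves, in the spirit of the fourth order examples of Fitts \cite{Fit}.

\begin{proof}
(i) By \eqref{cramer}, $1/G(s)=s+g(s)$, where $|g|\le L$ on $\re s\ge0$ for some
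$L$. We have
\[
\det(s+D_k)=\det(s+D_\Sigma)\,\big(s+g(s)+k\big).
\]
Let $k>L+L^2/4$. Then $D_k$ is parabolic, and its transfer function
$G_k=1/(s+g+k)$ satisfies
\[
\re\big[(1+i\omega)G_k(i\omega)\big]
\ge|G_k(i\omega)|^2\,(\omega^2-L|\omega|+k-L)>0 .
\]

(ii) This is Theorem \ref{t:loss} applied to $D_k$.

(iii) We may take $n=4$, since components with $b_i=c_i=0$ can be appended. Let
$d_1,\dots,d_4$ be distinct and close to $1$, and let $a>0$ be small. Put
$D=\diag(d_i)$ and $c=(1,1,1,1)$, and define $b$ by
\[
G(s)=\sum_{i=1}^4\frac{b_i}{s+d_i}=\frac{(s+a)^3}{\prod_{i=1}^4(s+d_i)} .
\]
Then $c\cdot b=1$, and $a$ is the only eigenvalue of $D_\Sigma$. The function
\[
U_\omega(\theta)=-\frac4\pi\im\sum_{j=1,3,5,\dots}j^{-3}(i\omega/j+D)^{-1}b\,e^{ij\theta}
\]
solves $\omega U_\omega'=DU_\omega''-b\sgn(\sin\theta)$. We look for $\omega$ such
that $c\cdot U_\omega$ has the sign of $\sin\theta$.

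Let $\omega=\tan\varphi$ with $\pi/16\le\varphi\le3\pi/16$, and put
$\vartheta=\pi/2-4\varphi\in[-\pi/4,\pi/4]$. The limiting function
$G_*(s)=s^3/(s+1)^4$ satisfies
\[
-G_*(i\omega)=|G_*(i\omega)|e^{i\vartheta},\qquad
|G_*(i\omega/j)|\le4j^{-3}|G_*(i\omega)| .
\]
We have $4\sum_{j=3,5,\dots}j^{-5}<0.02$, and $G\to G_*$ uniformly on the segment
$[0,i]$ as $a\to0$, $d_i\to1$. So we can fix $a$ and the $d_i$ in such a way that,
for all these $\omega$,
\[
u_\omega(\theta):=\frac{\pi\,c\cdot U_\omega(\theta)}{4|G_*(i\omega)|}
=\sin(\theta+\vartheta)+r_\omega(\theta),\qquad|r_\omega|,\,|r_\omega'|\le0.1 .
\]
The number $u_\omega(0)$ depends continuously on $\omega$ and has opposite signs at
the two ends of the range. Choose $\omega$ with $u_\omega(0)=0$. Then
$|\sin\vartheta|\le0.1$. Since $u_\omega(\theta+\pi)=-u_\omega(\theta)$, the function
$u_\omega-\cos\vartheta\sin\theta$ vanishes at $0$ and $\pi$, and its derivative is
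bounded by $0.2$. Hence, for $0<\theta<\pi$,
\[
u_\omega(\theta)\ge\cos\vartheta\sin\theta-0.2\min\{\theta,\pi-\theta\}
\ge(\cos\vartheta-0.1\pi)\sin\theta>0 .
\]
Therefore $X=\alpha l^{-2}U_\omega(l\xi_1+\omega l^2t)$ solves \eqref{pure} for
every positive integer $l$. Its $C^1$ norm in space is $O(\alpha/l)$, and its
output vanishes only on a null set.
\end{proof}

\begin{Example}
For $a>0$ consider the activator-inhibitor system
\[
\begin{array}{l}
du=(\Delta u+\alpha\eta)\,dt+\mu\,u\,d\beta,\\
dv=(a\Delta v+2\alpha\eta)\,dt+\mu\,v\,d\beta,
\end{array}
\qquad\eta\in\Sgn(u-v).
\]
It has the form \eqref{main} with $b=(1,2)$, $c=(-1,1)$ and $\kappa=2-a$. Without
the Laplacians and the noise, every trajectory is unique and reaches the diagonal
$u=v$ at time $|u(0)-v(0)|/\alpha$.

If $a<2$, then for any $\mu$ and any datum in $H^1$, every solution satisfies $u=v$
on $[t_0,T]\times\T^d$ with probability $1-O(\alpha^{-p})$ for all $p$. Solutions
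are pathwise unique for $1/2\le a\le2$. If $a>2$, $\mu=0$ and $d\ge2$, then for
every gain there is a smooth datum with two solutions.
\end{Example}

\end{document}
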